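\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\oQ}{\overline Q}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title[First order mean field games with local coupling]{A short proof of existence and uniqueness for first order mean field games with local coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Cardaliaguet's theorem on first order mean field games with local coupling on the $d$-dimensional torus. The Hamiltonian is convex and differentiable in the gradient, with growth $r$. The coupling is strictly increasing, vanishes at zero density and has growth $q-1$, where $r>\max\{1,d(q-1)\}$. For a continuous initial density and a $C^1$ terminal cost, exactly one weak solution has a value function which is a viscosity supersolution of the uncoupled equation, and this function is H\"older continuous. The density comes from a first variation, with no dual problem, and the H\"older estimate from hole filling along optimal arcs.
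\end{abstract}

\maketitle

\section*{Introduction}

The subject of this note is the mean field game (MFG) system
\begin{equation}\label{MFG}
\left\{\begin{array}{cl}
(i)& -\partial_t\phi+H(x,D\phi)=f(x,m),\\
(ii)& \partial_t m-\operatorname{div}\big(mD_pH(x,D\phi)\big)=0,\\
(iii)& m(0)=m_0,\quad \phi(T,\cdot)=\phi_T,
\end{array}\right.
\end{equation}
posed in $(0,T)\times\T^d$. It describes an equilibrium among a continuum of agents who choose their velocities. The Hamilton--Jacobi (HJ) equation (i) governs the optimal cost $\phi$ of one agent, and the continuity equation (ii) moves the density $m$ of the population along the optimal velocity. The coupling is local: an agent pays only for the density at its own position.

Such models go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. The basic well-posedness result for \eqref{MFG} is due to Cardaliaguet \cite[Theorem 4.2]{C}. Suppose that $H(x,\cdot)$ is convex and grows like $|\xi|^r$, that $f(x,\cdot)$ increases strictly from $0$ and grows like $m^{q-1}$, and that $r>\max\{1,d(q-1)\}$ (the full assumptions are in section \ref{sec:ass}). Then there is exactly one weak solution for which $-\partial_t\phi+H(x,D\phi)\geq0$ in the viscosity sense, and $\phi$ is locally H\"older continuous for $t<T$.

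The proof in \cite{C} has several layers. Two convex problems, one for each equation, are linked by the Fenchel--Rockafellar theorem. One of them is relaxed, and a commutator estimate, which restricts the dependence of $H$ on $x$, shows that its value is unchanged. Compactness comes from the H\"older estimate of Cardaliaguet and Silvestre \cite{CS}, proved by improvement of oscillation (see \cite{SV} for a proof by De Giorgi's method). Uniqueness is obtained by means of measures on curves. Later Cardaliaguet and Graber \cite{CG}, following \cite{G}, removed the restriction on $H$, in a setting where $m_0>0$ and $\phi$ need not be continuous, and the uniqueness proof in \cite{CGPT} does without measures on curves. Both papers rest on duality. There are also constructions without duality, under other assumptions. Mu\~noz \cite{M} uses elliptic regularity. Gomes and \"U\c{c}er \cite{GU} use regularized monotone operators, which cover non separable Hamiltonians and give a value function of bounded variation. The proofs that we know of the complete statement above all use duality and import the H\"older estimate.

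Here we prove the complete statement (Theorem \ref{thm:main}), H\"older estimate included, from textbook facts. The argument uses no dual problem, no relaxation theorem, no commutator estimate and no measure on curves. It needs only continuity of $H$ in $x$, and it gives H\"older continuity up to $t=T$. It is based on three observations.

First, the inequality $-\partial_t\phi+H(x,D\phi)\leq\alpha$ is a family of linear inequalities with constant coefficients, indexed by the velocity $v\in\R^d$:
$$
-\partial_t\phi-v\cdot D\phi\leq L(x,v)+\alpha ,
$$
where $L$ is the Lagrangian. They pass to weak limits, and convolution preserves them exactly, provided $L$ is convolved together with $\alpha$.

Second, the value functions of the convolved costs are uniformly H\"older continuous for an elementary reason. Up to a small error, an optimal arc must spend a fixed fraction of its kinetic energy on $[t,t+h]$ outside $[t,t+\lambda h]$, so this energy decays like a power of $h$. The limit of the value functions is the maximal subsolution associated with $\alpha$.

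Third, once the optimal control problem for the HJ equation has a minimizer $(\phi,\alpha)$, the density can simply be defined by $f(x,m)=\alpha$. Additive perturbations of $\phi$ are not known to have finite cost, but the segment from $\phi$ to a smooth function does. The one-sided derivative along such segments exists by monotone convergence. It yields at once the integrability of the flux, the continuity equation and the hard half of the energy identity.

Much is borrowed. The control problem is that of Lasry and Lions \cite{LL}, in the form given in \cite{C}. From \cite{C} we also take the maximal subsolution, its role in the uniqueness proof, and the averaging over curved arcs (\cite[Lemma 3.3]{C}, \cite[Lemma 2.10]{CG}). The linear form of a Bellman inequality is classical, see for instance \cite{FV}. Deducing H\"older bounds from a reverse H\"older inequality along optimal arcs is the method of Cardaliaguet \cite{C09} and of Cannarsa and Cardaliaguet \cite{CC}, who treat bounded right-hand sides. We run it with an $L^p$ right-hand side, starting from two inequalities that also appear in \cite[section 2]{CPT}, and we replace their reverse H\"older lemma by Widman's hole filling \cite{W}. Reading the density off an Euler--Lagrange equation is familiar for stationary problems \cite{E,AAG}, and variations along segments serve in \cite{GU} to pass from a variational inequality to the system. The uniqueness of $m$ is the monotonicity argument of \cite{LL}.

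Section \ref{sec:ass} fixes the setting. Section \ref{sec:sub} contains the elementary properties of subsolutions, and section \ref{sec:max} constructs the maximal one. The theorem is stated and proved in section \ref{sec:main}.

\section{Notations and assumptions}\label{sec:ass}

\noindent{\bf Notations:} Let $\T^d=\R^d/\Z^d$, $Q=(0,T)\times\T^d$ and $\oQ=[0,T]\times\T^d$. Functions on $\T^d$ are identified with periodic functions on $\R^d$, and $B_1$ is the unit ball of $\R^d$. When no domain is shown, $\int$ is over $\T^d$ and $\iint$ is over $Q$. Lebesgue spaces are over $Q$, and $L^p_+$ is the cone of nonnegative elements of $L^p$. We write $a_+=\max\{a,0\}$. For $\phi\in BV(Q)$, the absolutely continuous and singular parts of $\partial_t\phi$ are $\partial_t\phi^{ac}$ and $\partial_t\phi^s$. If the spatial gradient $D\phi$ is a function, we set
$$
\cH[\phi]=-\partial_t\phi^{ac}+H(x,D\phi).
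$$

\noindent{\bf Assumptions:} Throughout, $q>1$, $r>\max\{1,d(q-1)\}$ and $C_0>0$ are fixed, and $p$ and $r'$ are the conjugate exponents of $q$ and $r$.
\begin{itemize}
\item[(A1)] The map $f:\T^d\times[0,\infty)\to\R$ is continuous and strictly increasing in the second variable, with $f(x,0)=0$ and
$$
C_0^{-1}m^{q-1}-C_0\leq f(x,m)\leq C_0(m^{q-1}+1).
$$
\item[(A2)] The map $H:\T^d\times\R^d\to\R$ is continuous. It is convex and differentiable in the second variable, with continuous gradient $D_pH$, and
$$
C_0^{-1}|\xi|^r-C_0\leq H(x,\xi)\leq C_0(|\xi|^r+1).
$$
\item[(A3)] $\phi_T\in C^1(\T^d)$, and $m_0$ is a continuous probability density on $\T^d$.
\end{itemize}

These are the hypotheses (H1), (H2) and (H4) of \cite{C}. The condition on $r$ is misprinted there with a minimum: both $r>1$ and $r>d(q-1)$ are used in that paper, and \cite[(1.5)]{CG} has the maximum. We do not need the remaining hypothesis (H3) of \cite{C}, which bounds $H(x,\xi)-H(y,\xi)$. The letter $C$ denotes positive constants depending only on $d,T,q,r,C_0$ and $\|\phi_T\|_{C^1}$.

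By (A2), the Lagrangian $L(x,v)=\sup_\xi\{-v\cdot\xi-H(x,\xi)\}$ is continuous, convex in $v$, and
\begin{equation}\label{growthL}
C^{-1}|v|^{r'}-C\leq L(x,v)\leq C(|v|^{r'}+1).
\end{equation}
Moreover
\begin{equation}\label{legendre}
H(x,\xi)=\max_{v\in\R^d}\{-v\cdot\xi-L(x,v)\},\qquad\text{with maximum at } v=-D_pH(x,\xi).
\end{equation}

We shall use two textbook facts. The first concerns the continuity equation. Call $(m,v)$ a \emph{flow} if $m\in L^q_+$, $v:Q\to\R^d$ is measurable, $m|v|^{r'}\in L^1$, and $\partial_tm+\operatorname{div}(mv)=0$ with $m(0)=m_0$, that is,
\begin{equation}\label{conteq}
\iint m(\partial_t\zeta+v\cdot D\zeta)+\int\zeta(0)m_0=0\qquad\text{for all }\zeta\in C^1(\oQ)\text{ with }\zeta(T)=0 .
\end{equation}
Then $m(t,x)dx$ coincides for a.e.\ $t$ with a weakly continuous curve $(m(t))_{t\in[0,T]}$ of probability measures starting at $m_0$. For all $\zeta\in C^1(\oQ)$ and $0\leq t_1\leq t_2\leq T$,
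\begin{equation}\label{conteq2}
\int\zeta(t_2)\,dm(t_2)-\int\zeta(t_1)\,dm(t_1)=\int_{t_1}^{t_2}\!\!\int m(\partial_t\zeta+v\cdot D\zeta)
\end{equation}
(see \cite[Lemma 8.1.2]{AGS}).

The second is Tonelli's existence theorem (see \cite[Chapter 3]{D}). Let $\ell:\oQ\times\R^d\to\R$ be continuous, convex in $v$, and satisfy bounds of the form \eqref{growthL} with some constant. Then $\int_t^T\ell(s,\gamma,\dot\gamma)\,ds+\phi_T(\gamma(T))$ attains its minimum among the arcs $\gamma\in W^{1,r'}([t,T];\R^d)$ with prescribed $\gamma(t)$.

\section{Subsolutions of the HJ equation}\label{sec:sub}

In this section we write the HJ inequality in linear form, regularize it, and integrate it along flows.

\subsection{A linear formulation}

For $\alpha\in L^p_+$, let $\cS(\alpha)$ be the set of $\phi\in C(\oQ)$ such that $\phi(T)=\phi_T$ and, in the sense of distributions in $Q$,
\begin{equation}\label{lin}
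-\partial_t\phi-v\cdot D\phi\leq L(x,v)+\alpha\qquad\text{for every constant }v\in\R^d .
\end{equation}

\begin{Lemma}\label{lem:lin}
A function $\phi\in C(\oQ)$ satisfies \eqref{lin} if and only if
$$
\phi\in BV(Q),\qquad D\phi\in L^r,\qquad \partial_t\phi^s\geq0,\qquad \cH[\phi]\leq\alpha\ \text{ a.e.}
$$
\end{Lemma}

Given the first two conditions, the last two say that $-\partial_t\phi+H(x,D\phi)\leq\alpha$ in the sense of distributions.

\begin{proof}
The conditions are sufficient by \eqref{legendre}. Conversely, assume \eqref{lin}. The distribution $\mu_v=\partial_t\phi+v\cdot D\phi+L(\cdot,v)+\alpha$ is nonnegative, hence a measure. Testing it with cutoffs $\chi(t)\uparrow1$ such that $\int_0^T|\chi'|\leq2$, we find $\mu_v(Q)\leq2\|\phi\|_\infty+\|L(\cdot,v)+\alpha\|_1$. Taking for $v$ the origin and the basis vectors gives $\phi\in BV(Q)$.

The singular part $\partial_t\phi^s+v\cdot(D\phi)^s$ of $\mu_v$ is nonnegative for every $v$, so $(D\phi)^s=0$ and $\partial_t\phi^s\geq0$. The absolutely continuous part gives $-\partial_t\phi^{ac}-v\cdot D\phi-L(x,v)\leq\alpha$ a.e., and the supremum over rational $v$ is $\cH[\phi]\leq\alpha$. Finally $H(x,D\phi)\leq\alpha+\partial_t\phi^{ac}\in L^1$, so $D\phi\in L^r$.
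\end{proof}

\subsection{Regularization}

Let $\phi\in\cS(\alpha)$. For $t>T$ put
$$
\alpha(t,x)=0,\qquad \phi(t,x)=\phi_T(x)+(t-T)\max_yH(y,D\phi_T(y)).
$$
Then \eqref{lin} holds for $t>T$ by \eqref{legendre}. It holds in all of $(0,\infty)\times\T^d$ because $\phi$ is continuous across $t=T$: if a test function is cut off near $t=T$, the extra terms from the two sides cancel in the limit.

Fix a smooth probability density $\rho$ with compact support in $(0,1)\times B_1$. For a function $w$ of $(t,x)$ write
$$
w_\ep(t,x)=\int_{\R^{1+d}}w(t+\ep s,x+\ep y)\rho(s,y)\,ds\,dy .
$$
Define $L_\ep(x,v)$ and $H_\ep(x,\xi)$ in the same way, with $v$ and $\xi$ frozen. The left-hand side of \eqref{lin} has constant coefficients, so
\begin{equation}\label{linep}
-\partial_t\phi_\ep(t,x)-v\cdot D\phi_\ep(t,x)\leq L_\ep(x,v)+\alpha_\ep(t,x)\qquad\text{for all }(t,x)\in\oQ,\ v\in\R^d .
\end{equation}
Since this holds pointwise, $v$ may now be chosen to depend on $(t,x)$.

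The functions $\phi_\ep$ and $\alpha_\ep$ are smooth, with $\alpha_\ep\geq0$ and $\|\alpha_\ep\|_p\leq\|\alpha\|_p$. The function $L_\ep$ is continuous, convex in $v$, and satisfies \eqref{growthL}. As $\ep\to0$, we have $\phi_\ep\to\phi$ uniformly on $\oQ$, $\alpha_\ep\to\alpha$ in $L^p$, and $L_\ep\to L$, $H_\ep\to H$ locally uniformly.

A first consequence is the following inequality, versions of which are \cite[Lemma 4.4]{C} and \cite[Lemma 2.7]{CG}.

\begin{Lemma}\label{lem:mono}
If $\phi\in\cS(\alpha)$ and $(m,v)$ is a flow, then
$$
J_\phi(t):=\int\phi(t)\,dm(t)+\int_0^t\!\!\int m\big(L(x,v)+\alpha\big)
$$
is nondecreasing on $[0,T]$.
\end{Lemma}

\begin{proof}
By \eqref{conteq2} with $\zeta=\phi_\ep$ and \eqref{linep} with $v=v(t,x)$, the claim is true with $\phi_\ep,L_\ep,\alpha_\ep$ in place of $\phi,L,\alpha$. Let $\ep\to0$. We have $m\alpha_\ep\to m\alpha$ in $L^1$ because $m\in L^q$. We have $mL_\ep(x,v)\to mL(x,v)$ in $L^1$ by dominated convergence, with majorant $Cm(1+|v|^{r'})$.
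\end{proof}

\section{Analysis of the maximal subsolution}\label{sec:max}

This section proves the following statement, which contains all the regularity that we need.

\begin{Proposition}\label{prop:max}
There is $\beta\in(0,1)$ with the following property. For every $\alpha\in L^p_+$, the set $\cS(\alpha)$ has a greatest element $\Phi(\alpha)$, and
\begin{equation}\label{holder}
\|\Phi(\alpha)\|_{C^{0,\beta}(\oQ)}\leq C(1+\|\alpha\|_p).
\end{equation}
Moreover $\phi=\Phi(\alpha)$ satisfies
\begin{equation}\label{super}
-\partial_t\phi+H(x,D\phi)\geq0\quad\text{in $Q$, in the viscosity sense.}
\end{equation}
\end{Proposition}

Recall that \eqref{super} means that $-\partial_t\zeta+H(x,D\zeta)\geq0$ at each local minimum point of $\phi-\zeta$ in $Q$, for every $\zeta$ of class $C^1$. It is enough to check this at strict local minima.

We obtain $\Phi(\alpha)$ as a limit of the value functions
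$$
V^\ep(t,x)=\min_{\gamma(t)=x}\Big\{\int_t^T\big(L_\ep(\gamma,\dot\gamma)+\alpha_\ep(s,\gamma)\big)\,ds+\phi_T(\gamma(T))\Big\}.
$$
The minimum is over $W^{1,r'}$ arcs and exists by Tonelli's theorem. Concatenating arcs gives the dynamic programming principle: for any arc $\gamma$ and $0\leq t\leq t+h\leq T$,
\begin{equation}\label{dpp}
V^\ep(t,\gamma(t))\leq V^\ep(t+h,\gamma(t+h))+\int_t^{t+h}\big(L_\ep(\gamma,\dot\gamma)+\alpha_\ep(s,\gamma)\big)\,ds,
\end{equation}
with equality when $\gamma$ is optimal for $(t,\gamma(t))$.

\subsection{The H\"older estimate}

\begin{Lemma}\label{lem:holder}
There is $\beta\in(0,1)$, independent of $\alpha$ and $\ep$, such that $\|V^\ep\|_{C^{0,\beta}(\oQ)}\leq C(1+\|\alpha\|_p)$.
\end{Lemma}

\begin{proof}
Write $V=V^\ep$ and $M=1+\|\alpha\|_p$. In this proof we set $V(t,\cdot)=\phi_T$ for $t>T$, and optimal arcs stay at rest after time $T$.

\smallskip
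\emph{Step 1: the cost of joining two points.} We claim that there is $\nu\in(0,1)$ such that, for $t\in[0,T]$, $h\in(0,T]$ and $x,y\in\R^d$,
\begin{equation}\label{up}
V(t,x)\leq V(t+h,y)+Ch^{1-r'}|x-y|^{r'}+CMh^\nu .
\end{equation}
Suppose first that $t+h\leq T$. Since $r>d(q-1)$, we can fix $b$ with $1/r<b<1/(d(q-1))$. For $\sigma\in B_1$ and $\tau\in[0,h]$ let
$$
\gamma_\sigma(t+\tau)=x+\frac\tau h(y-x)+R(\tau)\sigma,\qquad R(\tau)=\min\{\tau,h-\tau\}^b .
$$
These arcs join $x$ to $y$, and since $b>1/r$,
$$
\int_t^{t+h}|\dot\gamma_\sigma|^{r'}ds\leq Ch^{1-r'}|x-y|^{r'}+Ch^{r'(b-1/r)} .
$$
The mean over $\sigma$ of $\alpha_\ep(t+\tau,\gamma_\sigma(t+\tau))$ is a mean over a ball of radius $R(\tau)\leq T^b$. It is therefore at most $CR(\tau)^{-d/p}\|\alpha_\ep(t+\tau)\|_{L^p(\T^d)}$. As $q/p=q-1$, H\"older's inequality in time gives
$$
\frac1{|B_1|}\int_{B_1}\int_t^{t+h}\alpha_\ep(s,\gamma_\sigma)\,ds\,d\sigma\leq CM\Big(\int_0^hR^{-d(q-1)}d\tau\Big)^{1/q}\leq CMh^{(1-bd(q-1))/q}.
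$$
Averaging \eqref{dpp} over $\sigma$ proves \eqref{up}, with $\nu=\min\{r'(b-1/r),\,(1-bd(q-1))/q\}$.

If $t+h>T$, the case just treated gives $V(t,x)\leq\phi_T(x)+CMh^\nu$. Then \eqref{up} follows because $\phi_T$ is Lipschitz and $|x-y|\leq h+h^{1-r'}|x-y|^{r'}$.

\smallskip
\emph{Step 2: hole filling.} Let $\gamma$ be optimal for $(t,x)$, and set $E(h)=\int_t^{t+h}|\dot\gamma|^{r'}ds$ for $h\in(0,T]$. Since $\alpha_\ep\geq0$, the equality in \eqref{dpp} and \eqref{growthL} give
\begin{equation}\label{down}
V(t+h,\gamma(t+h))+C^{-1}E(h)\leq V(t,x)+Ch .
\end{equation}
With $h=T$ and $y=x$, \eqref{up} and \eqref{down} show that $|V|\leq CM$ and $E(T)\leq CM$. With $y=\gamma(t+h)$, they show that
$$
E(h)\leq Ch^{1-r'}|\gamma(t+h)-x|^{r'}+CMh^\nu .
$$
For $\lambda\in(0,1)$, H\"older's inequality on $[t,t+\lambda h]$ and on $[t+\lambda h,t+h]$ gives
$$
|\gamma(t+h)-x|\leq(\lambda h)^{1/r}E(h)^{1/r'}+h^{1/r}\big(E(h)-E(\lambda h)\big)^{1/r'} .
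$$
Hence, for a constant $C_1\geq1$ independent of $\lambda$,
$$
E(h)\leq C_1\big(\lambda^{r'-1}E(h)+E(h)-E(\lambda h)+Mh^\nu\big).
$$
Choose $\lambda$ so that $C_1\lambda^{r'-1}=1/2$, and put $\kappa=1-1/(2C_1)<1$. Then
$$
E(\lambda h)\leq\kappa E(h)+Mh^\nu .
$$
Fix $\beta\in(0,\nu]$ with $\lambda^\beta>\kappa$. For a large constant $K$, the bound
\begin{equation}\label{decay}
E(h)\leq KMh^\beta
\end{equation}
holds on $[\lambda T,T]$, since $E(T)\leq CM$. If also $K(\lambda^\beta-\kappa)\geq T^{\nu-\beta}$, it passes from $h$ to $\lambda h$. So it holds on $(0,T]$.

\smallskip
\emph{Step 3: conclusion.} Let $(t',x')\in[0,T]\times\R^d$ with $\delta:=|t-t'|+|x-x'|\in(0,T/3]$. Put $y=\gamma(t+2\delta)$, so that $|y-x|^{r'}\leq(2\delta)^{r'-1}E(2\delta)$. Apply \eqref{up} between $(t',x')$ and $(t+2\delta,y)$, whose time gap lies in $[\delta,3\delta]$. Using then \eqref{down} and \eqref{decay}, we get
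$$
V(t',x')\leq V(t+2\delta,y)+C\big(\delta+E(2\delta)+M\delta^\nu\big)\leq V(t,x)+CM\delta^\beta .
$$
The two points can be exchanged, and $|V|\leq CM$ covers the case $\delta>T/3$.
\end{proof}

\subsection{Existence of the maximal subsolution}

\begin{proof}[Proof of Proposition \ref{prop:max}]
By Lemma \ref{lem:holder} and Ascoli's theorem, $V^\ep$ converges uniformly, along a sequence $\ep\to0$, to a function $\bar\phi$. This function obeys the bound \eqref{holder}, and $\bar\phi(T)=\phi_T$.

Apply \eqref{dpp} to arcs of constant velocity $v$, divide by $h$ and let $h\to0$. This gives $-\partial_tV^\ep-v\cdot DV^\ep\leq L_\ep(x,v)+\alpha_\ep$ in the sense of distributions. Letting $\ep\to0$, we get $\bar\phi\in\cS(\alpha)$.

Let $\phi\in\cS(\alpha)$. Integrating \eqref{linep} along an optimal arc gives $\phi_\ep\leq V^\ep+\|\phi_\ep(T)-\phi_T\|_\infty$. Hence $\phi\leq\bar\phi$, and $\bar\phi$ is the greatest element of $\cS(\alpha)$.

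Finally, suppose that $\bar\phi-\zeta$ has a strict local minimum at $z\in Q$, with $\zeta$ of class $C^1$. Then $V^\ep-\zeta$ has local minima at points $z_\ep\to z$. Write $z_\ep=(t,x)$ and let $\gamma$ be optimal for this point. For small $h$,
$$
\zeta(t,x)-\zeta(t+h,\gamma(t+h))\geq V^\ep(t,x)-V^\ep(t+h,\gamma(t+h))\geq\int_t^{t+h}L_\ep(\gamma,\dot\gamma)\,ds .
$$
Averaging \eqref{legendre} in space gives $-v\cdot\xi-L_\ep(\cdot,v)\leq H_\ep(\cdot,\xi)$. Therefore
$$
\int_t^{t+h}\big(-\partial_t\zeta(s,\gamma)+H_\ep(\gamma,D\zeta(s,\gamma))\big)\,ds\geq0 .
$$
Dividing by $h$ and letting $h\to0$, then $\ep\to0$, we obtain \eqref{super}.
\end{proof}

\section{Existence and uniqueness for the MFG system}\label{sec:main}

\subsection{Weak solutions and the main theorem}

The notion of solution is that of \cite[Definition 4.1]{C}.

\begin{Definition}\label{def}
A pair $(m,\phi)\in L^q_+\times BV(Q)$ is a weak solution of \eqref{MFG} when the following hold, with $v=-D_pH(x,D\phi)$.
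\begin{itemize}
\item[(i)] $\phi\in C(\oQ)$, $D\phi\in L^r$, $mv\in L^1$ and $m(\partial_t\phi^{ac}+v\cdot D\phi)\in L^1$.
\item[(ii)] $\phi(T)=\phi_T$, $\ -\partial_t\phi+H(x,D\phi)\leq f(x,m)$ in the sense of distributions, and $\cH[\phi]=f(x,m)$ a.e.\ in $\{m>0\}$.
\item[(iii)] The continuity equation \eqref{conteq} holds.
\item[(iv)] $\displaystyle\iint m(\partial_t\phi^{ac}+v\cdot D\phi)=\int\phi_T\,dm(T)-\int\phi(0)m_0$.
\end{itemize}
\end{Definition}

\begin{Theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}, with $r>\max\{1,d(q-1)\}$. Then exactly one weak solution $(m,\phi)$ of \eqref{MFG} satisfies \eqref{super}. For this solution, $\phi$ is H\"older continuous on $[0,T]\times\T^d$.
\end{Theorem}

Existence and regularity are proved in subsection \ref{sub:ex}, and uniqueness in subsection \ref{sub:un}. Both parts use the following translation of the definition.

\begin{Lemma}\label{lem:def}
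Let $m\in L^q_+$ and $\alpha=f(\cdot,m)$, so that $\alpha\in L^p_+$. Then $(m,\phi)$ is a weak solution if and only if
\begin{itemize}
\item[(a)] $\phi\in\cS(\alpha)$, and $\cH[\phi]=\alpha$ a.e.\ in $\{m>0\}$;
\item[(b)] $(m,v)$ is a flow, where $v=-D_pH(x,D\phi)$;
\item[(c)] the energy identity holds:
\begin{equation}\label{energy}
\int\phi(0)m_0=\int\phi_T\,dm(T)+\iint m\big(L(x,v)+\alpha\big).
\end{equation}
\end{itemize}
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:lin}, (a) amounts to (ii) together with $\phi\in C(\oQ)\cap BV(Q)$ and $D\phi\in L^r$. Under (a), the equality case of \eqref{legendre} gives
\begin{equation}\label{ident}
m(\partial_t\phi^{ac}+v\cdot D\phi)=-m\big(L(x,v)+\alpha\big)\quad\text{a.e.}
\end{equation}
Since $m\alpha\in L^1$, \eqref{growthL} shows that this function is integrable exactly when $m|v|^{r'}$ is, and then $mv\in L^1$. So the rest of (i), together with (iii), is (b). By \eqref{ident}, (iv) is (c).
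\end{proof}

\subsection{Existence of a weak solution}\label{sub:ex}

By (A1), $f(x,\cdot)$ is a homeomorphism of $[0,\infty)$. Let $g(x,\cdot)$ be its inverse, extended by $0$ to $(-\infty,0)$, and let $G(x,a)=\int_0^ag(x,s)\,ds$. Then $f(x,g(x,a))=a_+$. The function $G(x,\cdot)$ is convex, nondecreasing, of class $C^1$, and zero on $(-\infty,0]$. Moreover
\begin{equation}\label{growthG}
0\leq g(x,a)\leq C(a_+^{p-1}+1),\qquad C^{-1}a_+^p-C\leq G(x,a)\leq C(a_+^p+1).
\end{equation}
We minimize
$$
\cA(\phi,\alpha)=\iint G(x,\alpha)-\int\phi(0)m_0\qquad\text{over}\qquad\cK=\{(\phi,\alpha):\ \alpha\in L^p_+,\ \phi\in\cS(\alpha)\}.
$$

\begin{Lemma}\label{lem:min}
There is a minimizer $(\phi,\alpha)$ such that $\phi\in C^{0,\beta}(\oQ)$, $\phi$ satisfies \eqref{super}, and $\alpha=\cH[\phi]_+$.
\end{Lemma}

\begin{proof}
The set $\cK$ contains $(\Phi(0),0)$. By \eqref{holder} and \eqref{growthG}, on $\cK$ we have
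$$
\cA(\phi,\alpha)\geq\cA(\Phi(\alpha),\alpha)\geq C^{-1}\|\alpha\|_p^p-C(1+\|\alpha\|_p).
$$
So there is a minimizing sequence of the form $(\Phi(\alpha_n),\alpha_n)$, and it is bounded in $C^{0,\beta}(\oQ)\times L^p$. Along a subsequence, $\Phi(\alpha_n)$ converges uniformly and $\alpha_n$ converges weakly to some $\alpha_*$. The limit pair lies in $\cK$ because \eqref{lin} is linear. It is a minimizer because the convex functional $\iint G(x,\alpha)$ is weakly lower semicontinuous on $L^p$.

Now take $\phi=\Phi(\alpha_*)$ and $\alpha=\cH[\phi]_+$. By Lemma \ref{lem:lin}, $\alpha\leq\alpha_*$ and $(\phi,\alpha)\in\cK$. Neither replacement increases $\cA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: existence and regularity]
Take $(\phi,\alpha)$ from Lemma \ref{lem:min} and set
$$
m=g(x,\cH[\phi]),\qquad v=-D_pH(x,D\phi).
$$
Then $m\in L^q_+$ by \eqref{growthG}, $f(\cdot,m)=\alpha$, and $\{m>0\}=\{\cH[\phi]>0\}$. So condition (a) of Lemma \ref{lem:def} holds, and with it \eqref{ident}. It remains to prove (b) and (c).

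Let $\psi\in C^1(\oQ)$ with $\psi(T)=\phi_T$. For $\tau\in[0,1]$ put $a_\tau=\cH[(1-\tau)\phi+\tau\psi]$. At almost every point, $a_\tau$ is a convex function of $\tau$. In particular $a_\tau\leq\alpha+\|a_1\|_\infty$, so $(a_\tau)_+\in L^p$. Since also $(1-\tau)\partial_t\phi^s\geq0$, Lemma \ref{lem:lin} shows that $((1-\tau)\phi+\tau\psi,(a_\tau)_+)\in\cK$. By minimality,
$$
\iint\frac{G(x,a_\tau)-G(x,a_0)}{\tau}\ \geq\ \int(\psi(0)-\phi(0))m_0\qquad(0<\tau\leq1).
$$
These quotients are integrable. The map $\tau\mapsto G(x,a_\tau)$ is convex, because $G(x,\cdot)$ is convex and nondecreasing. So, as $\tau\downarrow0$, the quotients decrease to
$$
m\big(\partial_t\phi^{ac}-\partial_t\psi+v\cdot(D\phi-D\psi)\big)=-m\big(L(x,v)+\alpha+\partial_t\psi+v\cdot D\psi\big),
$$
where we used \eqref{ident}. By monotone convergence this limit is integrable, and
\begin{equation}\label{EL}
\iint m\big(L(x,v)+\alpha+\partial_t\psi+v\cdot D\psi\big)+\int\psi(0)m_0\ \leq\ \int\phi(0)m_0 .
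\end{equation}

We use this inequality three times. First take $\psi=\phi_T$. Since $L(x,v)+v\cdot D\phi_T\geq C^{-1}|v|^{r'}-C$, we get $m|v|^{r'}\in L^1$. Thus each term in \eqref{EL} is integrable separately.

Next take $\psi=\phi_T+k\zeta$, with $k\in\R$ and $\zeta$ as in \eqref{conteq}. The left-hand side of \eqref{EL} is affine in $k$ and bounded above, so its slope vanishes. This is \eqref{conteq}, and (b) is proved.

Finally take $\psi=\phi_T$ again. By \eqref{conteq2}, \eqref{EL} becomes the inequality $\geq$ in \eqref{energy}. The opposite inequality is $J_\phi(0)\leq J_\phi(T)$, from Lemma \ref{lem:mono}. This proves (c).
\end{proof}

\subsection{Uniqueness of the weak solution}\label{sub:un}

We show that $m$ is unique and that $\phi=\Phi(f(\cdot,m))$. As in \cite{C}, the latter equality is proved first where $m>0$, and then elsewhere by comparison. For the first part we use Lemma \ref{lem:mono} on subintervals, in the manner of \cite{CGPT}. For the second we use the doubling of variables of \cite{CL}, in time only.

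\begin{proof}[Proof of Theorem \ref{thm:main}: uniqueness]
Let $(m,\phi)$ be a weak solution, with $\alpha$ and $v$ as in Lemma \ref{lem:def}.

\smallskip
\emph{Step 1: the density.} Let $(m',\phi')$ be another weak solution and $\alpha'=f(\cdot,m')$. Apply Lemma \ref{lem:mono} to $\phi'\in\cS(\alpha')$ and the flow $(m,v)$, and subtract \eqref{energy}:
$$
\int(\phi'(0)-\phi(0))m_0\leq\iint m(\alpha'-\alpha).
$$
Exchanging the two solutions and adding gives $\iint(m-m')(f(x,m)-f(x,m'))\leq0$. Hence $m=m'$ a.e.

\smallskip
\emph{Step 2: the value function where $m>0$.} Let $\bar\phi=\Phi(\alpha)\geq\phi$. By Step 1, $\bar\phi$ does not depend on the chosen solution. Apply Lemma \ref{lem:mono} to $\phi$ and to $\bar\phi$, with the flow $(m,v)$. By \eqref{energy}, $J_\phi(0)=J_\phi(T)$, so $J_\phi$ is constant. Therefore
$$
\int(\bar\phi-\phi)(t)\,dm(t)=J_{\bar\phi}(t)-J_\phi(t)\leq J_{\bar\phi}(T)-J_\phi(T)=0\qquad\text{for all }t\in[0,T].
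$$
Thus $m=0$, and so $\alpha=0$, a.e.\ in the open set $\cO=\{\bar\phi>\phi\}\cap Q$.

\smallskip
\emph{Step 3: the value function elsewhere.} Assume that $\phi$ satisfies \eqref{super}, and suppose that $\cO\neq\emptyset$. Choose $\delta>0$ such that $\eta:=\sup_Q(\bar\phi-\phi-\delta/t)>0$. For $k>0$ consider, on $[0,T]\times(0,T]\times\T^d$,
$$
\Psi(s,t,x)=\bar\phi(s,x)-\phi(t,x)-\frac\delta t-k(s-t)^2 .
$$
At any maximum point of $\Psi$,
$$
\bar\phi(s,x)-\phi(t,x)\geq\eta\qquad\text{and}\qquad\frac\delta t+k(s-t)^2\leq\|\bar\phi\|_\infty+\|\phi\|_\infty .
$$
The functions $\phi$ and $\bar\phi$ are uniformly continuous and agree at time $T$. So we can fix $k$ so large that $(s,x)$ and $(t,x)$ both lie in $\cO$ at every maximum point.

Now replace $\bar\phi$ by $\bar\phi_\ep$ in $\Psi$, and let $(s_\ep,t_\ep,x_\ep)$ be a maximum point of the new function. Along a sequence $\ep\to0$, these points converge to a maximum point $(s,t,x)$ of $\Psi$. For small $\ep$ we thus have $s_\ep,t_\ep\in(0,T)$ and, by Step 2, $\alpha_\ep(s_\ep,x_\ep)=0$. Set
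$$
a_\ep=2k(s_\ep-t_\ep),\qquad\xi_\ep=D\bar\phi_\ep(s_\ep,x_\ep).
$$
Maximality in $s$ gives $\partial_t\bar\phi_\ep(s_\ep,x_\ep)=a_\ep$, so \eqref{linep} reads
\begin{equation}\label{one}
-a_\ep-w\cdot\xi_\ep\leq L_\ep(x_\ep,w)\qquad\text{for all }w\in\R^d .
\end{equation}
Maximality in $(t,x)$ and \eqref{super} give
\begin{equation}\label{two}
-a_\ep+H(x_\ep,\xi_\ep)\geq\delta/t_\ep^2\geq\delta/T^2 .
\end{equation}
We have $|a_\ep|\leq2kT$, and \eqref{one} for unit vectors $w$ shows that $\xi_\ep$ is bounded. Let $(a,\xi)$ be a cluster point of $(a_\ep,\xi_\ep)$. Then \eqref{one} and \eqref{legendre} give $-a+H(x,\xi)\leq0$, while \eqref{two} gives $-a+H(x,\xi)\geq\delta/T^2$. This contradiction shows that $\cO=\emptyset$. By continuity, $\phi=\bar\phi$ on $\oQ$.
\end{proof}

\end{document}
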